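# Newton Path-Following without a Lifting Step for a Two-Point Penalization of Gradient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet energy is minimized on a bounded Lipschitz domain in ℝⁿ, n ≥ 2, subject to |∇y| ≤ ψ, where ψ is bounded and the load f lies in Lᵖ with p ≥ 2 and p > n/2. For the Moreau–Yosida regularization of this problem, Hintermüller and Rasch proved local superlinear convergence of a semismooth Newton method for a fixed penalty parameter, assuming a lifting operator. Here an equivalent two-point form of the constraint is penalized instead. For every parameter, a damped Newton method then converges globally and Q-quadratically in function space, without lifting. If the solution satisfies Δy\* ∈ Lᵖ, an accelerated path-following scheme reaches H¹-accuracy δ for the constrained problem with O(δ^(−ϑ)) linear solves, up to logarithms. The exponent is ϑ = n/(n+1) for p = ∞. For p = 2 it is 2/3 in two dimensions and 15/16 in three. Accelerated splitting methods give the exponent 1. The regularity hypothesis holds, for example, for constant ψ on convex domains, and no strict complementarity is required.

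## Introduction

Elasto-plastic torsion, and several models of sandpiles and superconductors, lead to the problem

$$
\text{minimize } J(y):=\frac12\int_\Omega|\nabla y|^2dx-\int_\Omega fy\,dx\quad\text{over } M:=\{y\in H_0^1(\Omega): |\nabla y|\le\psi\text{ a.e.}\}. \tag{P}
$$

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $\psi\in L^\infty(\Omega)$ has a positive lower bound, and $f\in L^p(\Omega)$ with $2\le p\le\infty$ and $p>n/2$. The unique solution is denoted by $y^*$.

Hintermüller and Rasch [14] replace the constraint by the penalty $\frac\gamma2\|(|\nabla y|-\psi)^+\|_{L^2}^2$. Their main result, Theorem 3.9, gives local superlinear convergence of a semismooth Newton method for fixed $\gamma$. It assumes that every step is followed by a lifting operator which turns an error in $H^1_0$ into a comparable error in $W_0^{1,q}$, $q\ge6$. They do not construct this operator, and the theorem gives no bound on the cost of letting $\gamma\to\infty$.

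The same norm gap appears in later work. Hintermüller and Rösel [15] avoid it in elasto-plastic contact by an additional Tikhonov regularization. Bartels and Kaltenbach [3] prove local superlinear convergence for finite element discretizations of (P) and leave the function space question open. The proximal method of [10] also handles gradient constraints, with a nonlinear problem in each outer step. For general loads, the best dimension-free bound on the number of linear solves that we know comes from accelerated splitting [4, 8]. If (P) has a multiplier in $L^2$, these methods reach $H^1$-accuracy $\delta$ with $O(\delta^{-1})$ Poisson solves.

We start from the fact that $M$ is also described by the inequalities $y(x)-y(\xi)\le d(x,\xi)$, where $d$ is the intrinsic distance of $\psi$. These contain no derivatives. Penalizing them exponentially gives three results.

1. For every fixed parameter, a damped Newton method converges globally and Q-quadratically. Neither a lifting step nor a regularity assumption on the solution is needed (Theorem 2.3).
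2. If $\Delta y^*\in L^p(\Omega)$, a path-following scheme computes $y^*$ to accuracy $\delta$ with $O(\delta^{-\vartheta}|\log\delta|^{14})$ linear solves (Theorem 4.3). Here $\vartheta=n/(n+1)$ for $p=\infty$, and $\vartheta<1$ whenever $p>n^2/(n+2)$.
3. If $f$ and $\Delta y^*$ are bounded, the exponent stays below 1 even when only Poisson solves and applications of a given family of integral operators are allowed. It is then $1-(n+1)^{-2}$ (Corollary 4.4). For constant $\psi$, these integral operators are elliptic solves with constant coefficients.

Proposition 1.3 verifies the hypothesis on $\Delta y^*$ for constant $\psi$ on convex or smooth domains, and for smooth $\psi$ and bounded $f$ on smooth domains. This covers the test problems P1 and P2 of [14].

Our regularization differs from that of [14], and we do not construct a lifting operator for the equation studied there. Our bounds count operations in function space, not arithmetic operations. For variable $\psi$, the distance $d$ is regarded as given.

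Several ingredients come from elsewhere. Two-point constraints occur in nonlocal sandpile models [1], and the exponential penalty is that of entropic optimal transport. The stability of its Hessian under small uniform perturbations is used for matrix scaling in [9]. The outer iteration is the Monteiro–Svaiter scheme [19], with the momentum damping of [7] and the restriction to balls of [6]. The exponent $2/3$ in two dimensions corresponds to the ball-oracle bound of [6].

That bound does not apply directly, because our Hessian is not stable on any $H^1$-ball. We overcome this by a relaxation function which absorbs concentrated constraint violations, combined with a cutting step for violations that are spread out. This device is related in spirit to parallel covering algorithms [17] and to the perturbed central paths of [18].

**Notation.** We write $\|v\|:=\|\nabla v\|_{L^2}$, $\|\cdot\|_*$ for the dual norm, $\|\cdot\|_s$ for the $L^s(\Omega)$-norm and $|\cdot|_\sigma$ for the $\sigma$-Hölder seminorm. The inverse of the Dirichlet operator $-\Delta$ is $G$. We put $2^*:=2n/(n-2)$ for $n\ge3$ and $2^*:=4$ for $n=2$. Generic constants $c$ depend only on $n,p,\Omega,\psi,f$.

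Two classical estimates are used. First, there is $\sigma\in(0,1)$ with

$$\|Gg\|_\infty+|Gg|_\sigma\le c\|g\|_p \tag{0.1}$$

[12, Thms. 8.16, 8.29]. Second, by Stampacchia's truncation argument [16, Ch. II, App. B], for $v\in H_0^1(\Omega)$,

$$\|(v-\lambda)^+\|^2\le\int_\Omega g\,(v-\lambda)^+\ \text{ for all }\lambda\ge0\quad\Longrightarrow\quad v\le c\|g\|_p. \tag{0.2}$$

Section 1 introduces the penalization, and Section 2 treats a fixed parameter. Section 3 develops the path-following method, whose complexity is analyzed in Section 4.

## 1. A Two-Point Penalization Approach

### 1.1. Reformulation of the Constraint

Extend $\psi$ by $\|\psi\|_\infty$ outside $\Omega$, and let $\mathcal L$ be the set of Lipschitz functions on $\mathbb R^n$ with $|\nabla v|\le\psi$ a.e. This set is closed under finite maxima and minima and under locally uniform limits. Hence it is closed under arbitrary finite-valued suprema and infima. Put

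$$d(x,\xi):=\sup_{v\in\mathcal L}\big(v(x)-v(\xi)\big)\le\|\psi\|_\infty|x-\xi|.$$

Then $d$ is a metric and $d(\cdot,\xi)\in\mathcal L$. For constant $\psi$ we have $d(x,\xi)=\psi|x-\xi|$.

We represent the boundary by one extra point $o$ of mass one. Let $\hat\Omega:=\Omega\cup\{o\}$ and $d(x,o):=d(o,x):=\min_{\xi\in\partial\Omega}d(x,\xi)$. Every function on $\Omega$ is given the value $0$ at $o$. Double integrals extend over $\hat\Omega^2\setminus\{(o,o)\}$, and $[v](x,\xi):=v(x)-v(\xi)$.

Every $v\in M$ satisfies $|[v]|\le d$. McShane's formula gives a stable converse.

**Lemma 1.1** *Let $\Omega'\subset\Omega$ have full measure. Let $y$ and $a\ge0$ satisfy $|[y](x,\xi)|\le d(x,\xi)+a(x)+a(\xi)$ for all $x\in\Omega'$ and $\xi\in\Omega'\cup\{o\}$. Then there is $v\in M$ with $|y-v|\le a$ on $\Omega'$.*

*Proof.* Set $v(x):=\inf_{\xi\in\Omega'\cup\{o\}}\big(y(\xi)+a(\xi)+d(x,\xi)\big)$. Since $y+a\ge-d(\cdot,o)$ on $\Omega'$, we have $|v|\le d(\cdot,o)$. Thus $v\in\mathcal L$ and $v=0$ on $\partial\Omega$, so $v\in M$. The choice $\xi=x$ gives $v\le y+a$, and the hypothesis gives $v\ge y-a$. ∎

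### 1.2. The Penalized Problem and Its Consistency

For $t\geq0$ let

$$k(t):=e^{-t}\quad(n\text{ odd}),\qquad k(t):=\int_0^\infty e^{-\sqrt{t^2+s^2}}\,ds\quad(n\text{ even}).$$

The inequalities $\max(t,s)\le\sqrt{t^2+s^2}\le t+s$ give $1\le e^tk(t)\le1+t$. The function $e^tk(t)$ is nondecreasing and $k$ is nonincreasing, so $\log k$ is 1-Lipschitz. Substituting $s=ts'$ shows that $e^tk(t)/t$ is nonincreasing.

Put $\bar d:=1+\sup_{\Omega\times\hat\Omega} d$ and $c_0:=(2\bar d(1+|\Omega|))^{-1}$. For $\tau>0$, a function $y$ and a bounded *relaxation function* $b\ge0$, define

$$
\begin{aligned}
h(x,\xi)&:=y(x)-y(\xi)-b(x)-b(\xi)-d(x,\xi),\\
\omega_\tau&:=c_0\min(\tau,1)\,e^{d/\tau}k(d/\tau),\qquad \pi_\tau:=\omega_\tau e^{h/\tau},\\
m_\tau(y,b)(x)&:=\int_{\hat\Omega}\big(\pi_\tau(x,\xi)+\pi_\tau(\xi,x)\big)\,d\xi\qquad(x\in\Omega).
\end{aligned}
$$

Then

$$c_0\min(\tau,1)\le\omega_\tau\le c_0\bar d,\qquad m_\tau(y,b)\le e^{\sup h/\tau}. \tag{1.1}$$

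In particular, $m_\tau(v,b)\le1$ for $v\in M$. With $\gamma\ge1$ and $\varepsilon:=1/\gamma$, the penalized problem is

$$\text{minimize } J(y)+P_\gamma(y,b)\ \text{ over }y\in H_0^1(\Omega),\qquad P_\gamma(y,b):=\varepsilon\iint\pi_\varepsilon. \tag{P$_\gamma$}$$

The functional $P_\gamma$ is jointly convex, nonincreasing in $b$, and lower semicontinuous by Fatou's lemma. Moreover, $P_\gamma(y^*,b)\le\varepsilon|\Omega|$. Hence $(\mathrm P_\gamma)$ has a unique solution $y_\gamma$.

**Theorem 1.2** *For $b=0$ we have $y_\gamma\to y^*$ in $H_0^1(\Omega)$ as $\gamma\to\infty$.*

*Proof.* From $J(y_\gamma)+P_\gamma(y_\gamma,0)\le J(y^*)+\varepsilon|\Omega|$ we get $\|y_\gamma\|\le c$ and $P_\gamma(y_\gamma,0)\le c$. By (1.1), the set $\{h>t\}$ has measure at most $c\gamma^2e^{-\gamma t}$ for every $t>0$.

Let $\bar y$ be the weak and a.e. limit of a subsequence. Then $|[\bar y]|\le d$ a.e., and by averaging this holds at all pairs of Lebesgue points. Lemma 1.1 gives $\bar y\in M$. Since $\limsup J(y_\gamma)\le J(y^*)$, we obtain $\bar y=y^*$ and convergence of the norms. ∎

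### 1.3. Derivatives

Fix $b$ and a bounded $y$, and write $\pi=\pi_\varepsilon$ and $m=m_\varepsilon(y,b)$. The first two derivatives of $P_\gamma(\cdot,b)$ on $L^\infty(\Omega)$ are

$$B(y)(x)=\int_{\hat\Omega}\big(\pi(x,\xi)-\pi(\xi,x)\big)d\xi,\qquad H(y)s(x)=\gamma\int_{\hat\Omega}\big(\pi(x,\xi)+\pi(\xi,x)\big)[s](x,\xi)\,d\xi.$$

In weak form, $\langle B,v\rangle=\iint\pi[v]$ and $\langle Hs,v\rangle=\gamma\iint\pi[s][v]$. Therefore

$$|B|\le m,\qquad|Hs|\le2\gamma m\|s\|_\infty,\qquad0\le\langle Hs,s\rangle\le2\gamma\int_\Omega ms^2. \tag{1.2}$$

Suppose that $\chi:=\gamma\|s\|_\infty\le\frac12$. Replacing $y$ by $y+s$ multiplies $\pi$ by $e^{\gamma[s]}\in[e^{-1},e]$. Since $|e^t-1-t|\le t^2$ for $|t|\le1$, the remainder $Q:=B(y+s)-B(y)-H(y)s$ satisfies

$$|Q|\le4\chi^2m,\qquad|\langle Q,v\rangle|\le2\chi\,\langle Hs,s\rangle^{1/2}\langle Hv,v\rangle^{1/2}. \tag{1.3}$$

We put $F(y):=-\Delta y-f+B(y)$. By convexity, a bounded zero of $F$ in $H^1_0(\Omega)$ solves $(\mathrm P_\gamma)$.

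The function $\pi_\tau$ is the product of $k(d/\tau)$, a function of $x$ and a function of $\xi$. So $m_\tau$, $B$ and $Hs$ are evaluated by pointwise operations and a bounded number of applications of

$$\mathcal I_\tau\phi(x):=\int_\Omega k(d(x,\xi)/\tau)\,\phi(\xi)\,d\xi.$$

The Fourier transform of $k(|x|)$ is a multiple of $(1+|\cdot|^2)^{-\lfloor n/2\rfloor-1}$. For constant $\psi$, the operator $\mathcal I_\tau$ is thus a multiple of $(1-\tau^2\psi^{-2}\Delta)^{-\lfloor n/2\rfloor-1}$ on $\mathbb R^n$, applied to the zero extension of $\phi$. This is the reason for our choice of $k$.

### 1.4. Regularity of the Solution

Results of the following kind go back to Brezis and Stampacchia [5]; see also [11]. We include a proof for the cases we need.

**Proposition 1.3** *We have $\Delta y^*\in L^p(\Omega)$ in each of the following cases.*

*(a) $\psi$ is constant and $\Omega$ satisfies a uniform exterior ball condition.*

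*(b) $\Omega$ is of class $C^{1,1}$, $\psi\in C^{1,1}(\bar\Omega)$ and $p=\infty$.*

*Proof.* For a large constant $\lambda$, let $u\in H_0^1(\Omega)$ minimize

$$\tfrac12\|u\|^2+\lambda\|u-y^*\|_1+\|f\|_p\|u-y^*\|_{p'}.$$

Then $\zeta:=\Delta u\in L^p(\Omega)$, and Hölder's inequality gives $J(u)\le J(y^*)$. It therefore suffices to show $u\in M$. We may assume $u\ne y^*$. In that case

$$\zeta\in(\lambda+\lambda_1|u-y^*|^{p'-1})\operatorname{Sign}(u-y^*)\quad\text{for some }\lambda_1\ge0,$$

so $\zeta$ depends monotonically on $u-y^*$.

Let $\varrho$ be the distance to an exterior ball touching at $x_0\in\partial\Omega$. Then $|y^*|\le\bar u:=\psi\varrho+c_1\varrho^2$ for a constant $c_1$, with $c_1=0$ in case (a). Choose $\lambda\ge\|\Delta\bar u\|_\infty$, uniformly in $x_0$. Testing with $(\pm u-\bar u)^+$ yields $|u|\le\bar u$.

(a) It follows that $|u|\le\psi\operatorname{dist}(\cdot,\partial\Omega)$. Extend $u$ and $y^*$ by zero and fix $a\in\mathbb R^n$. The function $v:=(u(\cdot+a)-u-\psi|a|)^+$ vanishes outside $\Omega\cap(\Omega-a)$. Where $v>0$, we have $(u-y^*)(\cdot+a)>u-y^*$. Hence

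$$\|v\|^2=-\int(\zeta(\cdot+a)-\zeta)\,v\le0,$$

and so $u\in M$.

(b) Here $u\in C^1(\bar\Omega)$ by [12, Thm. 9.15], and the barriers give $|\nabla u|\le\psi$ on $\partial\Omega$. In the open set $U:=\{|\nabla u|>\psi\}$ we have $u\ne y^*$ a.e., so $|\zeta|\ge\lambda$ a.e. there.

Near a point $x\in U$, the function $u-y^*$ increases strictly in all directions close to that of $\nabla u(x)$. Thus $\zeta$ is nondecreasing in these directions. For small $t$, the mollifications therefore satisfy, near $x$,

$$\tfrac12\Delta|\nabla u_t|^2=|D^2u_t|^2+\nabla u_t\cdot\nabla\zeta_t\ge\zeta_t^2/n.$$

If $2\lambda^2\ge n\|\Delta\psi^2\|_\infty$, then $|\nabla u|^2-\psi^2$ is subharmonic in $U$. It vanishes on $\partial U$, so $U$ is empty. ∎

## 2. A Newton Method without Lifting

### 2.1. Statement of the Algorithm

In this section $\gamma$ and $b$ are fixed. We work in $Y:=\{y\in H_0^1(\Omega):\Delta y\in L^p(\Omega)\}$ with the norm $\|y\|_Y:=\|\Delta y\|_p$. By (0.1), $F$ maps $Y$ into $L^p(\Omega)$.

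**Algorithm 2.1 (Damped Newton Method)**

i) **Initialization.** Choose any $y_0\in Y$ and set $i:=0$.

ii) **Newton Step.** Solve $(-\Delta+H(y_i))s_i=-F(y_i)$ in $H_0^1(\Omega)$.

iii) **Step Size.** Let $t_i$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\|F(y_i+ts_i)\|_p\le(1-\frac t2)\|F(y_i)\|_p$. Set $y_{i+1}:=y_i+t_is_i$, increase $i$, and return to ii).

### 2.2. Well-Definedness and Convergence

**Lemma 2.2** *Let $y,\tilde y\in Y$ and $g\in L^p(\Omega)$. The equation $(-\Delta+H(y))s=g$ has a unique solution $s\in H_0^1(\Omega)$, and $s\in Y$. With $c$ independent of $\gamma$ and $b$,*

$$\|s\|+\|s\|_\infty\le c\|g\|_p,\qquad\|y-\tilde y\|_\infty\le c\|F(y)-F(\tilde y)\|_p.$$

*Proof.* Existence, uniqueness and the bound on $\|s\|$ follow from (1.2) and the Lax–Milgram lemma. For $\lambda\ge0$ we have $[s]\,[(s-\lambda)^+]\ge0$, hence $\langle Hs,(s-\lambda)^+\rangle\ge0$. So (0.2) applies to $s$, and likewise to $-s$. Consequently $Hs$ is bounded and $s\in Y$.

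For $v:=y-\tilde y$, the difference of the two functions $\pi$ has the sign of $[v]$. Thus $\langle B(y)-B(\tilde y),(v-\lambda)^+\rangle\ge0$, and (0.2) applies again. ∎

**Theorem 2.3** *For every $\gamma\ge1$, every bounded $b\ge0$ and every $y_0\in Y$, the iterates of Algorithm 2.1 converge in $Y$ to $y_\gamma$. There is a constant $C$, depending on the data, $\gamma$ and $y_0$, such that for all large $i$*

$$t_i=1\qquad\text{and}\qquad\|y_{i+1}-y_\gamma\|_Y\le C\|y_i-y_\gamma\|_Y^2.$$

*Proof.* Put $\phi_i:=\|F(y_i)\|_p$. By Lemma 2.2, the set $Z:=\{y\in Y:\|F(y)\|_p\le\phi_0\}$ is bounded in $L^\infty(\Omega)$. By (1.1), $m_\varepsilon$ is uniformly bounded on its convex hull. Lemma 2.2 and (1.3) give a constant $C$ with

$$\|F(y_i+ts_i)\|_p\le(1-t)\phi_i+Ct^2\phi_i^2\qquad\text{whenever }t\le1\text{ and }Ct\phi_i\le1.$$

Every $t\le1$ with $2Ct\phi_i\le1$ is therefore accepted. Hence the step sizes are bounded below and $\phi_i\to0$. Eventually $t_i=1$ and $\phi_{i+1}\le C\phi_i^2$.

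By (1.2), $B$ is Lipschitz on $Z$ in the $L^\infty$-norm. Together with (0.1) and Lemma 2.2, this shows that $\|F(y)-F(\tilde y)\|_p$ and $\|y-\tilde y\|_Y$ are equivalent on $Z$. Thus $(y_i)$ converges in $Y$ to a zero of $F$, and the errors are equivalent to $\phi_i$. ∎

**Remark 2.4** The lifting step also disappears for the Moreau–Yosida penalty $\frac\gamma2\iint(h^+)^2$. The map $y\mapsto h$ is continuous and affine from $H_0^1$ into $L^{2^*}$, and $(\cdot)^+$ is Newton differentiable from $L^{2^*}$ to $L^2$ [13, Prop. 4.1]. The Newton derivatives dominate $-\Delta$. So the semismooth Newton method converges locally superlinearly in $H_0^1(\Omega)$ by [13, Thm. 1.1]. We use the exponential penalty because (1.3) controls the dependence on $\gamma$.

## 3. An Accelerated Path-Following Method

### 3.1. Parameters and Auxiliary Estimates

Put

$$\kappa:=\Big(2p-2-\frac{2p}{2^*}\Big)^{-1}\quad(\kappa:=0\text{ for }p=\infty),\qquad\vartheta:=\frac{n+(n-2)\kappa}{n+1}<2.$$

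The method has one free parameter $L_0$. In stage $\ell=0,1,\dots$ it uses

$$
\begin{gathered}
L:=(L_0^2+\ell)^{1/2},\qquad\gamma:=e^{L-L_0},\qquad\varepsilon:=1/\gamma,\qquad K:=L\gamma^\kappa,\\
T:=L^7\gamma^{\vartheta/2},\qquad\alpha:=1/T,\qquad r:=(8\varepsilon/T^3)^{1/2}.
\end{gathered}\tag{3.1}
$$

The constants $c$ below depend neither on $\ell$ nor on $L_0$. We always assume that $L_0$ is large compared with these finitely many constants. Note that $\gamma,K,T,1/r\le e^{cL}$.

The state of the method consists of the iterate $y$, a momentum variable $z$ and the relaxation function $b\ge0$. We measure progress by

$$\Phi(y,b):=J(y)+P_\gamma(y,b)+K\int_\Omega b,\qquad E:=\Phi(y,b)-\Phi(y^*,0)+\tfrac12\|z-y^*\|^2.$$

**Definition 3.1** A state $(y,z,b)$ with $y,z\in Y$ is *admissible* if

$$\|\Delta y+f\|_\infty,\ \|\Delta z+f\|_\infty\le KL^8,\qquad|b|_\sigma\le KL^9,\qquad m_\varepsilon(y,b)\le2K.$$

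The last condition is enforced by the explicit operation

$$\mathcal C_{\tau,\Theta}(y,b):=b+\tau\log^+\big(m_\tau(y,b)/\Theta\big).$$

**Lemma 3.2** *Let $y$ and $b\ge0$ be $\sigma$-Hölder continuous, and let $b':=\mathcal C_{\tau,\Theta}(y,b)$.*

*(a) We have $m_\tau(y,b')\le\Theta$ and $|b'|_\sigma\le\max(|b|_\sigma,|y|_\sigma+c)$.*

*(b) If $\tau=\varepsilon$ and $\Theta=2K$, then $\Phi(y,b')\le\Phi(y,b)$.*

*(c) If $\tau\ge\varepsilon$ and $|y|_\sigma,|b|_\sigma,\|m_\tau(y,b)\|_\infty\le e^{cL}$, then $h\le c'L\tau$ everywhere, where $c'$ depends only on $c$ and the data.*

*Proof.* (a) With $\beta:=b'-b\ge0$ we have $m_\tau(y,b')\le e^{-\beta/\tau}m_\tau(y,b)\le\Theta$. Further, $b'=\max\big(b,\tau\log(e^{b/\tau}m_\tau/\Theta)\big)$, and

$$e^{b(x)/\tau}m_\tau(x)=2c_0\min(\tau,1)\int_{\hat\Omega}k\Big(\frac{d(x,\xi)}\tau\Big)\cosh\Big(\frac{y(x)-y(\xi)}\tau\Big)e^{-b(\xi)/\tau}d\xi.$$

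Both $\log k$ and $\log\cosh$ are 1-Lipschitz. So $\tau$ times the logarithm of this expression changes by at most $|y(x)-y(x')|+d(x,x')$ between $x$ and $x'$.

(b) The number $1-e^{-\gamma(\beta(x)+\beta(\xi))}$ is at least the mean of $1-e^{-\gamma\beta(x)}$ and $1-e^{-\gamma\beta(\xi)}$. Hence

$$P_\gamma(y,b)-P_\gamma(y,b')\ge\frac\varepsilon2\int_\Omega m_\varepsilon(1-e^{-\gamma\beta})=\frac\varepsilon2\int_\Omega(m_\varepsilon-2K)^+\ge K\int_\Omega\beta.$$

(c) Let $x,\xi\in\Omega$. Then $h(x,\cdot)\ge h(x,\xi)-\varepsilon$ on the intersection of $\Omega$ with a ball of radius $e^{-c_1L}$ around $\xi$. Since $\Omega$ is Lipschitz, this set has measure at least $e^{-c_2L}$. By (1.1),

$$m_\tau(x)\ge c_0\,\varepsilon\, e^{-c_2L}\,e^{h(x,\xi)/\tau-1}.$$

As $m_\tau$ is continuous, the claim follows. For pairs containing $o$, use the unit mass at $o$ instead. ∎

**Lemma 3.3** *If $\|g\|_1\le1$ and $\|g\|_\infty\le A$, then*

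$$\|g\|_*^2\le c\log(2+A)\,A^{1-2/n}. \tag{3.2}$$

*If $v\in H_0^1(\Omega)$, $\Delta v\in L^\infty(\Omega)$ and $\varrho>0$, then*

$$\|v\|_\infty\le\varrho^2\|\Delta v\|_\infty+c\big(\log(2+1/\varrho)\,\varrho^{2-n}\big)^{1/2}\|v\|. \tag{3.3}$$

*Proof.* For $n\ge3$, (3.2) follows from $\|g\|_*\le c\|g\|_{2n/(n+2)}$. For $n=2$, use $\|v\|_s\le c\sqrt s\,\|v\|$ with $s=2+\log(2+A)$.

The zero extension of $v$ satisfies $-\Delta|v|\le\|\Delta v\|_\infty$ in $\mathbb R^n$. To see this, test with $\phi v/\sqrt{v^2+t^2}$ for smooth $\phi\ge0$ and let $t\to0$. Thus $|v(x)|$ exceeds the mean of $|v|$ over $B_\varrho(x)$ by at most $\varrho^2\|\Delta v\|_\infty$. The mean is estimated by (3.2). ∎

### 3.2. The Relaxation Step

Each inner iteration starts from the extrapolated pair

$$w:=\frac{y+\alpha z}{1+\alpha},\qquad b_w:=\frac b{1+\alpha}.$$

At this pair $m_\varepsilon$ may be exponentially large. The next algorithm either repairs this by a small increase of $b_w$, or finds a hyperplane separating $z$ from $y^*$.

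Put $\Theta_\varepsilon:=2K$, and $\Theta_\tau:=1+2K\bar d\gamma$ for $\tau>\varepsilon$. By (1.1) and $e^{h/\tau}\le1+e^{h/\varepsilon}$, we have $\pi_\tau\le c_0\bar d+\bar d\gamma\pi_\varepsilon$ for $\tau\ge\varepsilon$. So every admissible state satisfies

$$m_\tau(y,b)\le\Theta_\tau\qquad\text{for all }\tau\ge\varepsilon. \tag{3.4}$$

**Algorithm 3.4 (Relax or Cut)**

i) **Initialization.** Set $\tilde b:=b_w$. Let $\tau$ be the smallest number $2^i\varepsilon$, $i\in\mathbb N_0$, with $\tau\ge\|w\|_\infty$.

ii) **Test.** Let $\bar m:=\|m_\tau(w,\tilde b)\|_\infty$. If $\bar m>e^2\Theta_\tau$, go to iii). Otherwise return $\tilde b$ if $\tau=\varepsilon$, and halve $\tau$ and repeat ii) if $\tau>\varepsilon$.

iii) **Relax.** Let $S:=\{m_\tau(w,\tilde b)>\bar m/e\}$. If $\tau|S|\le\varepsilon/(KTL^3)$, set $\tilde b:=\mathcal C_{\tau,\bar m/e}(w,\tilde b)$ and go to ii).

iv) **Cut.** Otherwise return $z^+:=z-\dfrac{2\varepsilon}{\tau T^2}Gg$, where, with $\pi_\tau$ evaluated at $(w,\tilde b)$,

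$$g(x):=\Big(\int_Sm_\tau(w,\tilde b)\Big)^{-1}\int_{\hat\Omega}\big(1_S(x)+1_S(\xi)\big)\big(\pi_\tau(x,\xi)-\pi_\tau(\xi,x)\big)d\xi.$$

**Proposition 3.5** *For an admissible state, Algorithm 3.4 stops after at most $cL^2$ passes. If it returns $\tilde b$, then $\beta:=\tilde b-b_w\ge0$ and*

$$m_\varepsilon(w,\tilde b)\le2e^2K,\qquad|\tilde b|_\sigma\le KL^9,\qquad2K\int_\Omega\beta\le\frac\varepsilon{2T}. \tag{3.5}$$

*If it returns $z^+$, then*

$$\tfrac12\|z^+-y^*\|^2\le\tfrac12\|z-y^*\|^2-\frac\varepsilon T,\qquad\|\Delta(z^+-z)\|_\infty\le\frac{4eKL^3}T. \tag{3.6}$$

*Proof.* By (0.1), $\|w\|_\infty+|w|_\sigma\le cKL^8$. So at most $cL$ values of $\tau$ occur, and Lemma 3.2(a) preserves the bound $|\tilde b|_\sigma\le KL^9$.

For the first value of $\tau$, (1.1) gives $\bar m\le e^2$. After each halving, Lemma 3.2(c) and (1.1) give $\bar m\le e^{cL}$. Each relaxation divides $\bar m$ by at least $e$. Hence there are at most $cL^2$ passes. Each relaxation adds at most $\tau|S|\le\varepsilon/(KTL^3)$ to $\int\beta$, and (3.5) follows.

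Now suppose that a cut occurs, and let $\beta:=\tilde b-b_w$ at that moment. The functional

$$\Lambda(v,a):=\tau\log\int_Sm_\tau(v,a)$$

is jointly convex, and $g$ is its derivative in $v$ at $(w,\tilde b)$. We have $\int_Sm_\tau(w,\tilde b)\ge e|S|\Theta_\tau$. By (3.4) and $m_\tau(y^*,\beta)\le1$,

$$\Lambda(y,b+\beta)\le\Lambda(w,\tilde b)-\tau,\qquad\Lambda(y^*,\beta)\le\Lambda(w,\tilde b)-\tau.$$

Add the corresponding subgradient inequalities with weights $1$ and $\alpha$, and use

$$(b+\beta)+\alpha\beta=(1+\alpha)\tilde b,\qquad y+\alpha y^*=(1+\alpha)w+\alpha(y^*-z). \tag{3.7}$$

The derivatives in $a$ cancel, and we obtain $\langle g,z-y^*\rangle\ge\tau T$. Therefore

$$\tfrac12\|z^+-y^*\|^2\le\tfrac12\|z-y^*\|^2-\frac\varepsilon T\Big(2-\frac{2\varepsilon\|g\|_*^2}{\tau^2T^3}\Big).$$

Next, $\|g\|_1\le2$ and $\|g\|_\infty\le2e/|S|\le2e\tau\gamma KTL^3$. This gives the second part of (3.6). Finally, (3.2), $\tau\gamma\ge1$ and (3.1) yield

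$$\frac{2\varepsilon\|g\|_*^2}{\tau^2T^3}\le cL^5\gamma^{1+\kappa(n-2)/n}\,T^{-2(n+1)/n}\le cL^{-9}\le1.\qquad∎$$

### 3.3. The Proximal Newton Step

Suppose that Algorithm 3.4 has returned $\tilde b$. In this subsection $B$, $H$ and $F$ are formed with $\tilde b$, and

$$R_\rho(u):=F(u)-\rho\Delta(u-w).$$

A *Newton step* replaces $u$ by $u+s$, where $s\in H^1_0(\Omega)$ satisfies

$$\big(-(1+\rho)\Delta+H(u)\big)s=-R_\rho(u)+\zeta,\qquad\|\zeta\|_\infty\le e^{-L^2}. \tag{3.8}$$

An exact solve corresponds to $\zeta=0$.

**Algorithm 3.6 (Proximal Newton Method)**

i) **Initialization.** Set $u:=w$. Let $\rho$ be the smallest number $2^jT^2$, $j\in\mathbb N_0$, with $\|F(w)\|_*\le\rho r$.

ii) **Newton Steps.** Perform Newton steps, at least one, until $\|R_\rho(u)\|_*\le\rho r/4$.

iii) **Stopping Criterion.** If $\rho=T^2$ or $\|u-w\|\ge r$, return $(u,\rho)$. Otherwise halve $\rho$ and go to ii).

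**Proposition 3.7** *For an admissible state, Algorithm 3.6 stops after at most $cL^2$ Newton steps. All its iterates satisfy $m_\varepsilon(u,\tilde b)\le41K$ and*

$$\|\Delta u+f\|_\infty\le\max\big(\|\Delta w+f\|_\infty,\,42K\big). \tag{3.9}$$

*Proof.* Since $\|F(w)\|_\infty\le2KL^8$, at most $cL$ values of $\rho$ occur. We argue by induction along the iterates and maintain

$$\gamma\|u-w\|_\infty\le\tfrac12. \tag{3.10}$$

This bound implies $m_\varepsilon(u,\tilde b)\le2e^3K\le41K$ and $e^{-1}H(w)\le H(u)\le eH(w)$ as quadratic forms. For the current $\rho$, define

$$|\!|\!|v|\!|\!|^2:=\rho\|v\|^2+\langle H(w)v,v\rangle,\qquad\mathcal N(R):=\frac{\|R\|_\infty}{KL^8}+\frac{|\!|\!|R|\!|\!|_*}{\sqrt\rho\,r},$$

where $|\!|\!|\cdot|\!|\!|_*$ is the dual norm. By (1.2),

$$\frac{|\!|\!|R|\!|\!|_*}{\sqrt\rho\,r}\le\frac{\|R\|_*}{\rho r}\le e^{cL}\mathcal N(R). \tag{3.11}$$

In particular, $\mathcal N(\zeta)\le e^{-L^2/2}$.

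*One Newton step.* Assume $\mathcal N(R_\rho(u))\le4$. Put $\theta:=\mathcal N(R_\rho(u)-\zeta)\le5$ and $\chi:=\gamma\|s\|_\infty$. The argument of Lemma 2.2 shows that $\chi$ is finite. Testing (3.8) with $s$ gives $|\!|\!|s|\!|\!|\le e\theta\sqrt\rho\,r$, so $\|s\|\le e\theta r$. From (3.8), (1.2) and $\rho\ge T^2$ we get

$$\|\Delta s\|_\infty\le KT^{-2}(L^8\theta+82\chi).$$

We apply (3.3) with $\varrho^2:=\varepsilon T^2/(KL^{12})$. Then $\log(2+1/\varrho)\le cL$, and by (3.1),

$$\gamma^2L\varrho^{2-n}r^2=8L^{1+13(n-2)/2}\,\gamma^{(n+1)\vartheta/2}\,T^{-(n+1)}\le8L^{-20}.$$

Hence $\chi\le L^{-12}(L^8\theta+82\chi)+cL^{-10}\theta$, that is,

$$\chi\le cL^{-4}\theta. \tag{3.12}$$

The new residual is $R_\rho(u+s)=Q+\zeta$. By (1.3), $\|Q\|_\infty\le164K\chi^2$ and $|\!|\!|Q|\!|\!|_*\le2e\chi|\!|\!|s|\!|\!|$. So $\mathcal N(Q)\le cL^{-4}\theta^2$, and

$$\mathcal N(R_\rho(u+s))\le\tfrac12\mathcal N(R_\rho(u))+2e^{-L^2/2},\qquad\|R_\rho(u+s)\|_\infty\le K. \tag{3.13}$$

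*One value of $\rho$.* Suppose that step ii) starts with $\mathcal N(R_\rho(u))\le4$. By (3.11) and (3.13), it ends after at most $cL$ Newton steps. By (3.12), the corresponding numbers $\chi$ sum to at most $cL^{-4}$. Summing over all values of $\rho$ gives $\gamma\|u-w\|_\infty\le cL^{-3}$, so (3.10) persists. Estimate (3.9) follows from (3.13) and

$$(1+\rho)(\Delta u+f)=\rho(\Delta w+f)+B(u)-R_\rho(u).$$

*The starting residuals.* For the first $\rho$ we have $R_\rho(w)=F(w)$ and $\mathcal N(F(w))\le3$. After a halving we know $\|u-w\|<r$ and $\|R_{2\rho}(u)\|_*\le\rho r/2$. The identities

$$R_\rho(u)=R_{2\rho}(u)+\rho\Delta(u-w)=\tfrac12\big(R_{2\rho}(u)+F(u)\big)$$

then give $\|R_\rho(u)\|_*\le2\rho r$ and $\|R_\rho(u)\|_\infty\le KL^8$. So again $\mathcal N(R_\rho(u))\le3$, which closes the induction. ∎

### 3.4. The Outer Algorithm

**Algorithm 3.8 (Accelerated Path-Following)**

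(1) **Initialization.** Set $y:=z:=Gf$, $b:=0$ and $\ell:=0$.

(2) **Gamma Update.** Define the parameters by (3.1), and set $b:=\mathcal C_{\varepsilon,2K}(y,b)$.

(3) **Inner Iteration.** Repeat the following $\lceil TL^2\rceil$ times.

i) Apply Algorithm 3.4. If it returns $z^+$, set $z:=z^+$ and skip ii) and iii).

ii) Apply Algorithm 3.6. With $t:=T^2/\rho\in(0,1]$, set

$$(y,b):=\frac{(1-t)(y,b)+t(1+\alpha)(u,\tilde b)}{1+t\alpha},\qquad z:=\frac{z+t\alpha\,(u-GF(u))}{1+t\alpha}.$$

iii) Set $b:=\mathcal C_{\varepsilon,2K}(y,b)$.

(4) **Output.** Record $y^\ell:=y$, increase $\ell$, and go to (2).

## 4. Complexity Analysis

### 4.1. Descent and Error Bound

**Lemma 4.1** *The state is admissible before and after every inner iteration. If $E$ and $E^+$ denote the values before and after, then*

$$E^+\le\max\big(E-\varepsilon/T,\ 2\varepsilon\big).$$

*Proof.* We first show admissibility, by induction. Let $A:=\max(\|\Delta y+f\|_\infty,\|\Delta z+f\|_\infty)$, which is initially zero. We have $\Delta(u-GF(u))+f=B(u)$. So by Proposition 3.7, step ii) gives $A^+\le\max(A,42K)$.

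By (3.6), the cuts of one stage increase $A$ by at most $8eKL^5$ in total. The parameters $K$ and $L$ increase with $\ell$, and $\ell+1\le L^2$. Hence

$$A\le42K+8eKL^7\le KL^8.$$

The conditions on $b$ and $m_\varepsilon$ follow from (0.1), (3.5) and Lemma 3.2(a).

For a cut, the asserted inequality is (3.6). Step iii) does not increase $E$, by Lemma 3.2(b). It remains to treat step ii).

Put $g:=F(u)$ and $\Phi^*:=\Phi(y^*,0)$. The functional $\Phi(v,a)-\frac12\|v\|^2$ is jointly convex, and $\Phi(v,a+\beta)\le\Phi(v,a)+K\int\beta$. Take the subgradient inequalities at $(u,\tilde b)$ for the points $(y,b+\beta)$ and $(y^*,\beta)$, and add them with weights $1$ and $\alpha$. By (3.7) and (3.5),

$$(1+\alpha)\big(\Phi(u,\tilde b)-\Phi^*\big)\le\Phi(y,b)-\Phi^*+\frac\varepsilon{2T}-(1+\alpha)\langle g,w-u\rangle-\alpha\Big(\langle g,y^*-z\rangle+\tfrac12\|y^*-u\|^2\Big).$$

The new momentum variable $z^+$ minimizes

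$$q(v):=\tfrac12\|v-z\|^2+t\alpha\Big(\langle g,v-z\rangle+\tfrac12\|v-u\|^2\Big).$$

Since $\min q\ge-\frac12t^2\alpha^2\|g\|_*^2$, we have

$$\tfrac{1+t\alpha}2\|z^+-y^*\|^2\le q(y^*)+\tfrac12t^2\alpha^2\|g\|_*^2.$$

Combining these two estimates with the convexity of $\Phi$ gives

$$
\begin{aligned}
(1+t\alpha)E^+&\le E+\frac\varepsilon{2T}+(1+\alpha)\Big(\tfrac12t^2\alpha^2\|g\|_*^2-t\langle g,w-u\rangle\Big)\\
&=E+\frac\varepsilon{2T}+(1+\alpha)\frac{T^2}2\Big(\frac{\|R_\rho(u)\|_*^2}{\rho^2}-\|u-w\|^2\Big).
\end{aligned}
$$

Recall that $\|R_\rho(u)\|_*\le\rho r/4$ and $T^2r^2=8\varepsilon/T$. Assume $E^+>2\varepsilon$. If $\|u-w\|\ge r$, the right-hand side is at most $E-\varepsilon/T$. Otherwise $t=1$, and $(1+\alpha)E^+\le E+\varepsilon/T$. Since $\alpha E^+>2\varepsilon/T$, we again obtain $E^+\le E-\varepsilon/T$. ∎

The regularity of $y^*$ enters only through the next lemma.

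**Lemma 4.2** *Let $\Delta y^*\in L^p(\Omega)$. Every admissible state satisfies*

$$J(y)-J(y^*)\ge\tfrac14\|y-y^*\|^2-\frac K2\int_\Omega b-cL\varepsilon.$$

*Proof.* Put $\mu:=\Delta y^*+f\in L^p(\Omega)$ and $\eta:=\|y-y^*\|$. We may assume $\eta>0$. We have

$$J(y)-J(y^*)=\tfrac12\eta^2-\langle\mu,y-y^*\rangle,\qquad\langle\mu,v-y^*\rangle\le0\quad\text{for all }v\in M.$$

Lemma 3.2(c) and Lemma 1.1 provide $v\in M$ with $|y-v|\le b+cL\varepsilon$. If $p=\infty$, then $K\ge L_0\ge2\|\mu\|_\infty$, and the claim follows.

Let $p<\infty$ and $\lambda>0$. Denote by $y'$ and $v'$ the pointwise projections of $y$ and $v$ onto $[y^*-\lambda,y^*+\lambda]$. Then $v'\in M$ and

$$|y'-v'|\le\min(b+cL\varepsilon,2\lambda),\qquad|y-y'|\le\lambda^{1-2^*/p'}|y-y^*|^{2^*/p'}.$$

We use $\int_{\{|\mu|>K/2\}}|\mu|\le cK^{1-p}$ together with the inequalities of Hölder and Sobolev. This gives

$$\langle\mu,y-y^*\rangle\le\int_\Omega|\mu|\big(|y'-v'|+|y-y'|\big)\le\frac K2\int_\Omega b+cL\varepsilon+c\lambda K^{1-p}+c\lambda^{1-2^*/p'}\eta^{2^*/p'}.$$

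Our assumptions on $p$ imply $2p'\le2^*$. Choose $\lambda:=c_1\eta^\nu$ with $\nu:=(2^*-2p')/(2^*-p')\in[0,1)$. For large $c_1$, the last term is at most $\eta^2/8$. Since $2(p-1)/(2-\nu)=1/\kappa$, Young's inequality gives

$$c\lambda K^{1-p}\le\eta^2/8+cK^{-1/\kappa}\le\eta^2/8+c\varepsilon.\qquad∎$$

### 4.2. The Total Number of Linear Solves

By a *linear solve* we mean a Newton system (3.8), an application of $G$, or an application of some $\mathcal I_\tau$. All other work consists of pointwise operations, integrals and maxima over $\Omega$, a bounded number of them per linear solve.

**Theorem 4.3** *Let the standing assumptions hold and let $\Delta y^*\in L^p(\Omega)$. There are constants $\bar L$ and $c$, depending only on $n,p,\Omega,\psi,f$, with the following property. For $L_0\ge\bar L$ and every $\ell$, the output of Algorithm 3.8 satisfies*

$$\|y^\ell-y^*\|^2\le cL/\gamma,$$

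*and the stages $0,\dots,\ell$ together use at most $cL^{13}\gamma^{\vartheta/2}$ linear solves. Here $L$ and $\gamma$ belong to stage $\ell$. In particular, for fixed $L_0$ and $\delta\to0$, the accuracy $\|y^\ell-y^*\|\le\delta$ is reached after*

$$O\big(\delta^{-\vartheta}|\log\delta|^{14}\big)$$

*linear solves.*

*Proof.* We claim that $E\le L^2\varepsilon$ at the start of every stage. For $\ell=0$ we have $\gamma=1$, $b=0$ and $y=z=Gf$, so $E\le c\le L_0^2$.

Assume the claim for stage $\ell$. The update of $b$ in step (2) does not increase $E$. By Lemma 4.1, the $\lceil TL^2\rceil$ inner iterations lead to $E\le2\varepsilon$. Since $\Phi(y^*,0)\le J(y^*)+\varepsilon|\Omega|$, the final state satisfies

$$J(y)-J(y^*)+P_\gamma(y,b)+K\int_\Omega b+\tfrac12\|z-y^*\|^2\le c\varepsilon. \tag{4.1}$$

Lemma 4.2 turns this into

$$\tfrac14\|y-y^*\|^2+P_\gamma(y,b)+\frac K2\int_\Omega b+\tfrac12\|z-y^*\|^2\le cL\varepsilon, \tag{4.2}$$

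which contains the error estimate.

Let primes denote the parameters of stage $\ell+1$. From $L'-L\le1/(2L)$ we get $0\le\gamma'-\gamma\le\gamma/L$ and $K'\le cK$. Lemma 3.2(c) gives $h\le cL\varepsilon$, hence $\gamma'h\le\gamma h+c$. Also $\omega_{\varepsilon'}\le\omega_\varepsilon$, because $e^tk(t)/t$ is nonincreasing. Consequently,

$$P_{\gamma'}(y,b)\le cP_\gamma(y,b).$$

By (4.1) and (4.2), stage $\ell+1$ therefore starts with $E\le cL\varepsilon\le L'^2\varepsilon'$. This proves the claim.

By Propositions 3.5 and 3.7, an inner iteration uses at most $cL^2$ linear solves. There are at most $L^2$ stages, each with at most $2TL^2$ inner iterations. The total is at most $cTL^6=cL^{13}\gamma^{\vartheta/2}$.

At the first stage with $cL/\gamma\le\delta^2$ we have $L=O(|\log\delta|)$ and $\gamma=O(L\delta^{-2})$. Since $\vartheta<2$, the last assertion follows. ∎

For $n=2$ the exponent is $\vartheta=2/3$, whatever $p\ge2$. For $n=3$ it ranges from $15/16$ at $p=2$ to $3/4$ at $p=\infty$.

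### 4.3. Iterative Solution of the Newton Systems

A system (3.8) is more expensive than the Poisson problem in a splitting step. For bounded loads, a gain remains after this cost is included.

**Corollary 4.4** *Let the assumptions of Theorem 4.3 hold with $p=\infty$. Then Algorithm 3.8 can be implemented so that it reaches the accuracy $\delta$ with*

$$O\big(\delta^{-1+1/(n+1)^2}|\log\delta|^{17}\big)$$

*applications of $G$ and of the operators $\mathcal I_\tau$, and no other linear solves.*

*Proof.* We solve (3.8) by conjugate gradients in $H_0^1(\Omega)$, starting from zero, for the operator $I+\mathcal K$ with $\mathcal K:=GH(u)/(1+\rho)$. The operator $\mathcal K$ is compact, self-adjoint and nonnegative. By (1.2) and Proposition 3.7, its quadratic form is at most

$$82K\gamma T^{-2}\|v\|_2^2\le\gamma^{1/(n+1)}\|v\|_2^2.$$

The $j$-th Dirichlet eigenvalue of $\Omega$ is at least $j^{2/n}/c$. By the min-max principle, the $j$-th largest eigenvalue of $\mathcal K$ is therefore at most $c\gamma^{1/(n+1)}j^{-2/n}$. For $j:=\lceil\gamma^{n/(2(n+1)^2)}\rceil$, this bound is at most $cj^2$.

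We now use the standard argument for isolated eigenvalues [2]. Take the residual polynomial which vanishes at the $j$ largest eigenvalues of $I+\mathcal K$. It is bounded by one on the remaining spectrum. Multiplying it by a Chebyshev polynomial for $[1,1+cj^2]$ shows that $j+i$ steps reduce the error in the energy norm by the factor $2e^{-i/(cj)}$. The initial error is at most $e^{cL}$. So $cjL^3$ steps give an $H^1$-error of at most $e^{-L^3}$.

Next apply the iteration $s\mapsto-G(R_\rho(u)+H(u)s)/(1+\rho)$ exactly $n+1$ times. Each application multiplies the error by $-\mathcal K$. By symmetry, (1.2) and interpolation, $H(u)$ has norm at most $82K\gamma\le e^{cL}$ on every Lebesgue space. The operator $G$ maps $L^a$, $a\ge2$, boundedly into $L^{a_1}$ with $1/a_1=(1/a-1/n)^+$.

Thus the last two errors are at most $e^{cL-L^3}$ in $L^\infty(\Omega)$. The final residual $\zeta$ equals $H(u)$ applied to their difference, so it satisfies the tolerance in (3.8).

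By Theorem 4.3, the total count is at most $cL^{16}\gamma^{\vartheta'/2}$, where

$$\vartheta'=\frac n{n+1}+\frac n{(n+1)^2}=1-\frac1{(n+1)^2}.\qquad∎$$

## 5. Conclusions

Penalizing the two-point form of the gradient constraint removes the need for a lifting step. For each parameter, the damped Newton method converges globally and quadratically. When $\Delta y^*\in L^p(\Omega)$, the cost of the whole path can be bounded as well, and for $p>n^2/(n+2)$ the bound is asymptotically smaller than the one known for accelerated splitting.

These results are theoretical. The powers of the logarithm have not been optimized, the threshold $\bar L$ is not explicit, and we report no numerical tests. We do not know whether the exponent $\vartheta$ is optimal. It also remains open whether a discretization can turn the smaller number of solves into a smaller number of arithmetic operations.
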